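# The regularized forward-backward sweep iteration: generic linear convergence under a Legendre condition, and convergence for definable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu & Frank (arXiv:1912.07028) showed that the regularized forward-backward sweep iteration, discretized by a symplectic Runge-Kutta pair, decreases the cost and has summable Hamiltonian increments. We show that the iterates can nevertheless fail to converge under their hypotheses, and we prove three convergence theorems for the same iteration. Suppose the Hamiltonian is strongly concave on a convex control set, the data satisfy Lipschitz conditions, the weights are positive and the steps are small. Then for almost every initial state the iteration converges linearly, from every initial control, to a solution of the discrete maximum principle. Only $O(\log(1/\varepsilon))$ sweeps have a defect above $\varepsilon$. The constant in this bound satisfies a mesh-independent tail estimate, and for smooth unconstrained problems it is bounded uniformly in the mesh. Without concavity, on a fixed mesh, bounded state and adjoint iterates converge if the data are definable. If the second derivatives in the state are equicontinuous, they converge linearly after almost every small affine perturbation.

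---

Li et al. [1] stabilized the forward-backward sweep for Pontryagin's maximum principle by adding a penalty to the Hamiltonian. Liu and Frank [2] carried their analysis over to symplectic Runge-Kutta pairs. For a large enough penalty parameter $\rho$, they proved that the cost is nonincreasing and that the Hamiltonian increments $\mu_k$ are summable. Hence $O(1/\varepsilon)$ sweeps have $\mu_k>\varepsilon$. This leaves open whether the iterates converge, and how quickly.

Rates for related iterations are known under global restrictions on the problem. These include a short horizon [3], contracting dynamics [4], and conditions such as strong discounting or a sufficiently convex running cost [5]. Other results require convexity in the state as well as the control [6, 7]. In the recent work of Feng and Lu [8], joint concavity of the Hamiltonian and convexity of the end cost give an $O(1/k)$ rate, which becomes geometric with a strongly convex regularizer. For general nonconvex problems, the conclusion in [6, 7, 8] is that a residual tends to zero.

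In this paper we keep the iteration and the standing hypotheses of [2], and we allow an arbitrary horizon and nonconvexity in the state.

- **Theorem 1** assumes strong concavity of the Hamiltonian in the control alone, together with Lipschitz conditions in the control, positive weights and small steps. For almost every initial state it gives linear convergence from every initial control, and it replaces $O(1/\varepsilon)$ by $O(\log(1/\varepsilon))$. The distribution of the constant is bounded independently of the mesh.
- **Theorem 2** assumes that the data are definable, for example semialgebraic. On a fixed mesh, for every initial state, bounded state and adjoint iterates converge and $\sum\sqrt{\mu_k}<\infty$. No convexity or continuity in the control is needed.
- **Theorem 3** assumes only equicontinuity of the second derivatives in the state. On a fixed mesh, bounded state and adjoint iterates converge linearly after almost every small affine perturbation of the discrete problem.

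Several of our tools are classical. The merit function is the augmented Lagrangian of Di Pillo and Grippo [9]. Theorem 2 uses the Kurdyka-Łojasiewicz argument [10], applied to a value function as in Bolte and Pauwels [11]. Linear rates were derived from error bounds by Luo and Tseng [12], and coverings of near-critical sets go back to Yomdin [13]. Generic nondegeneracy is studied in [14] for semialgebraic optimization and in [15] for optimal control, and logarithmic smoothed complexity bounds for convex minimization appear in [16]. Our estimate of the number of sweeps rests on the maximal function of a measure on the $d$-dimensional space of initial states. This is why the number of time steps does not enter.

We recall the discretization and the iteration in §1 and describe the variational structure of a sweep in §2. The theorems are proved in §3. In §4 we give a smooth example without convergence, show that the bounds of Theorem 1 are sharp, and treat the double well problem of [2].

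## 1. Background

### 1.1 The discrete optimal control problem

The problem is to minimize $\Phi(x(T))+\int_0^T h(x,u)\,dt$ subject to $\dot x=f(x,u)$, $x(0)=\xi\in\mathbb R^d$ and $u(t)\in\mathcal U\subset\mathbb R^m$. Its Hamiltonian is $H(x,\lambda,u)=\lambda\cdot f(x,u)-h(x,u)$. Throughout we make the assumption of [2]:

**(A)** The functions $\Phi$, $f(\cdot,u)$ and $h(\cdot,u)$ are $C^2$. Their first and second derivatives in $x$ are bounded by a constant $K_0$ independent of $u$.

Let $\tau=T/N$, and let $(a_{ij},b_i)$ be an $s$-stage Runge-Kutta method with $\sum_i b_i=1$. If the method is implicit, we require $\tau K_0\max_i\sum_j|a_{ij}|\le1/2$. For $w=(U_1,\dots,U_s)\in\mathcal U^s$, the stage values $X_i(x,w)$ solve
$$X_i=x+\tau\sum_j a_{ij}f(X_j,U_j).\tag{1}$$
In the notation of Hager [17],
$$f^\tau=\sum_i b_if(X_i,U_i),\qquad h^\tau=\sum_i b_ih(X_i,U_i),\qquad H^\tau=\lambda\cdot f^\tau-h^\tau .$$
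The first and second $x$-derivatives of $\Phi$, $f^\tau$ and $h^\tau$ are bounded by a constant $K$ independent of $\tau$ (see the Appendix).

A discrete control is a sequence $u=(u_0,\dots,u_{N-1})$ in $\mathcal U^s$. With $z_n=(x_n,\lambda_{n+1})$, the symplectic pair reads
$$\begin{aligned}x_{n+1}&=x_n+\tau H^\tau_\lambda(z_n,u_n),& x_0&=\xi,\\ \lambda_n&=\lambda_{n+1}+\tau H^\tau_x(z_n,u_n),&\lambda_N&=-\Phi_x(x_N).\end{aligned}\tag{2}$$
We denote its solution by $z^u=(x^u,\lambda^u)\in\mathbb R^{2d(N+1)}$. The discrete cost is $J(u)=\Phi(x^u_N)+\tau\sum_n h^\tau(x^u_n,u_n)$. The *defect* of $u$ is
$$G(u)=\tau\sum_{n=0}^{N-1}\Big[\sup_{w\in\mathcal U^s}H^\tau(z^u_n,w)-H^\tau(z^u_n,u_n)\Big],\tag{3}$$
and the discrete maximum principle is the equation $G(u)=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for its maximum over the time index, and $\|u\|_\tau^2=\tau\sum_n|u_n|^2$.

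### 1.2 Regularized forward-backward sweep iteration

For two controls $u$ and $v$, set
$$\mu(u,v)=\tau\sum_n\big[H^\tau(z_n^u,v_n)-H^\tau(z_n^u,u_n)\big],$$
$$r(u,v)^2=\tau\sum_n\big|H_z^\tau(z_n^u,v_n)-H_z^\tau(z_n^u,u_n)\big|^2 .$$
A sweep of [1, 2] solves (2) with $u=u^k$ and then chooses
$$u^{k+1}\in\arg\max_v\Big[\mu(u^k,v)-\frac\rho2\,r(u^k,v)^2\Big].\tag{4}$$
The maximization decouples over the time steps.

A *run* is any infinite sequence satisfying (4), with any choice among multiple maximizers. We abbreviate
$$z^k=z^{u^k},\quad J_k=J(u^k),\quad G_k=G(u^k),\quad \mu_k=\mu(u^k,u^{k+1}),\quad r_k=r(u^k,u^{k+1}).$$
A run is *bounded* if $(z^k)$ is bounded. Every run is bounded when $f(0,\cdot)$ is bounded on $\mathcal U$.

## 2. Variational structure of a sweep

Consider the discrete Lagrangian
$$\mathcal L(z,u)=\Phi(x_N)+\lambda_0\cdot(x_0-\xi)+\sum_{n=0}^{N-1}\big[\lambda_{n+1}\cdot(x_{n+1}-x_n)-\tau H^\tau(z_n,u_n)\big],$$
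and let $\nabla$ denote the gradient in $z=(x,\lambda)$. The system (2) is the equation $\nabla\mathcal L(z,u)=0$. Moreover, $\mathcal L(x^u,\lambda,u)=J(u)$ for every $\lambda$. It follows that
$$\mathcal L(z^u,v)=J(u)-\mu(u,v),\qquad |\nabla\mathcal L(z^u,v)|^2=\tau\, r(u,v)^2.\tag{5}$$

The following lemma is the basic estimate of [1, 2], in two-sided form.

**Lemma 1.** *Let $\Lambda=(K+1)e^{KT}$ and $C_0=Te^{KT}+\frac12KT(1+T\Lambda)e^{2KT}$. For all controls $u,v$ we have $\|\lambda^u\|_\infty\le\Lambda-1$ and*
$$\|z^v-z^u\|_\infty\le C\,r(u,v),\qquad |J(v)-J(u)+\mu(u,v)|\le C_0\,r(u,v)^2,\tag{6}$$
*where $C$ depends only on $K$ and $T$.*

*Proof.* The bound on $\lambda^u$ follows from $|\lambda_n|+1\le(1+\tau K)(|\lambda_{n+1}|+1)$. In particular $\|H^\tau_{xx}(x,\lambda^u_{n+1},w)\|\le K\Lambda$.

Write $r=r(u,v)$ and $\delta x=x^v-x^u$. Grönwall's lemma gives $\|\delta x\|_\infty\le\sqrt T e^{KT}r$. Applied backwards to the adjoint equation, it then gives $\|\lambda^v-\lambda^u\|_\infty\le Cr$.

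By (5),
$$J(v)-J(u)+\mu(u,v)=\mathcal L(x^v,\lambda^u,v)-\mathcal L(x^u,\lambda^u,v).$$
Expand the right side in $\delta x$. The linear term is at most $\sqrt T\,r\|\delta x\|_\infty$ in modulus, and the remainder is at most $\frac12K(1+T\Lambda)\|\delta x\|_\infty^2$. ∎

From now on we assume $\rho>\rho_0:=2C_0$. The choice $v=u^k$ in (4) shows that $\mu_k\ge\frac\rho2r_k^2$. Hence
$$J_k-J_{k+1}\ge(1-\rho_0/\rho)\,\mu_k,\qquad\|z^{k+1}-z^k\|_\infty\le C\sqrt{\mu_k}.\tag{7}$$
Summing the first inequality gives the result of [2].

Next put $\beta=\rho/(2\tau)$ and define
$$\mathcal A(z,v)=\mathcal L(z,v)+\beta|\nabla\mathcal L(z,v)|^2,\qquad W(z)=\inf_v\mathcal A(z,v).$$
By (5), the update (4) says exactly that $u^{k+1}$ minimizes $\mathcal A(z^k,\cdot)$. Thus $W_k:=W(z^k)=J_k-\mu_k+\frac\rho2r_k^2$, and (6) gives
$$J_k\ge W_k\ge J_{k+1}+\tfrac12(\rho-\rho_0)r_k^2 .$$
Consequently
$$W_k-W_{k+1}\ge\tfrac12(\rho-\rho_0)r_k^2,\qquad(1-\rho_0/\rho)\,\mu_k\le W_{k-1}-W_{k+1}.\tag{8}$$

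**Remark.** *The function $\mathcal A$ is the augmented Lagrangian of [9] with respect to the state and adjoint. It is available because the symplectic pair derives both equations in (2) from the one function $\mathcal L$. Passing to $W$ eliminates the control, so no regularity in $u$ is required.*

Fix $N$, $\rho$ and a ball $B$. On $B$ the Hessian $\nabla^2\mathcal L(\cdot,v)$ is bounded uniformly in $v$. If $v$ attains $W(z)$ and $e=|\nabla\mathcal L(z,v)|$, Taylor's theorem gives
$$W(z')\le\mathcal A(z',v)\le W(z)+C\,(|z'-z|+e)^2,\qquad z,z'\in B.\tag{9}$$
Along a bounded run, the numbers
$$e_k=\sqrt\tau\,r_k=|\nabla\mathcal L(z^k,u^{k+1})-\nabla\mathcal L(z^{k+1},u^{k+1})|$$
are bounded. By (9), $W_k$ is then bounded below, so $W_k$ and $J_k$ decrease to a common finite limit $J_\infty$.

Suppose that $z^k\to z^*$, that $\mathcal U$ is closed, and that $f,h,f_x,h_x$ are continuous. Then we may pass to the limit in $\nabla\mathcal L(z^k,u^k)=0$ and in $\mathcal A(z^{k-1},u^k)\le\mathcal A(z^{k-1},v)$. Hence every accumulation point $u^*$ of the controls has $z^{u^*}=z^*$ and is a fixed point of (4).

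## 3. Convergence analysis

### Estimates

Theorems 1 and 3 both rely on a counting argument. Let $L\ge1$, and let $\Xi:\mathbb R^D\to\mathbb R^D$ be $L$-Lipschitz. Define
$$\mathcal M_\Xi(\alpha)=\sup_{t>0}\;t^{-D}\operatorname{vol}\{y:\ |y|\le2L,\ |\Xi(y)-\alpha|<t\}.$$
Up to normalization, this is the Hardy-Littlewood maximal function of a finite measure, namely the image under $\Xi$ of Lebesgue measure on a ball. The weak-type maximal inequality [18] gives
$$\operatorname{vol}\{\alpha:\mathcal M_\Xi(\alpha)>t\}\le C(D,L)/t.\tag{10}$$

Call $\alpha$ *regular* if $\Xi$ is differentiable, with invertible derivative, at every point of $\Xi^{-1}(\alpha)$. Almost every $\alpha$ is regular. This follows from Rademacher's theorem, the area formula, and the fact that Lipschitz maps preserve null sets [19].

**Lemma 2.** *There is a constant $C_1=C_1(D,L)$ with the following property. Let $0<c\le1$ and $\kappa=C_1\mathcal M_\Xi(\alpha)<\infty$. Let $(y_k,\sigma_k,V_k)$ be a finite or infinite sequence with $|y_k|\le L$ and $0\le\sigma_k\le L$, such that for all $k,l$*
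$$\begin{gathered}V_k-V_{k+1}\ge c\sigma_k^2,\qquad|\Xi(y_k)-\alpha|\le L\sigma_k,\\ |V_k-V_l|\le L\,(|y_k-y_l|+\sigma_k+\sigma_l)^2.\end{gathered}\tag{11}$$

1. *For $0<\varepsilon\le L$, at most $\kappa/c$ indices satisfy $\varepsilon/2<\sigma_k\le\varepsilon$.*
2. *If the sequence is infinite and $\alpha$ is regular, then $V_k$ has a finite limit $V_\infty$, and $V_k-V_\infty=O(4^{-ck/\kappa})$.*

*Proof.* 1. Let $I$ be the set of indices in question. Choose a maximal $\varepsilon$-separated subset of $\{y_k:k\in I\}$ and call its points centres.

The open balls of radius $\varepsilon/2$ about the centres are disjoint. They lie in $\{|y|\le2L\}$, and $|\Xi-\alpha|<2L\varepsilon$ on them. So there are at most $(4L)^D\mathcal M_\Xi(\alpha)/v_D$ centres, where $v_D$ is the volume of the unit ball.

Assign each $k\in I$ to a centre within distance $\varepsilon$ of $y_k$. Two indices with the same centre satisfy $|V_k-V_l|\le16L\varepsilon^2$. Any two distinct indices of $I$ satisfy $|V_k-V_l|\ge c\varepsilon^2/4$. Each centre therefore receives at most $1+64L/c\le65L/c$ indices. Take $C_1=65L(4L)^D/v_D$.

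2. By (11), $V_k$ is bounded and nonincreasing, so it converges and $\sigma_k\to0$. The accumulation points of $(y_k)$ form a compact subset $Y$ of $\Xi^{-1}(\alpha)$. By regularity these points are isolated, so $Y$ is finite.

Let $y_k^*$ be a point of $Y$ nearest to $y_k$. Then $|y_k-y_k^*|\to0$, and invertibility of the derivative gives $|y_k-y_k^*|\le C'\sigma_k$ for all $k\ge k_0$. In the last inequality of (11), let $l\to\infty$ along a subsequence with $y_l\to y_k^*$. This yields
$$V_k-V_\infty\le C''\sigma_k^2,\qquad k\ge k_0 .$$
For $l\ge k\ge k_0$ we deduce $c\sigma_l^2\le V_l-V_\infty\le C''\sigma_k^2$. If $\sigma_l>0$, the numbers $\sigma_{k_0},\dots,\sigma_l$ therefore lie in $[\sigma_l/C''',L]$. Applying part 1 to dyadic intervals gives
$$l-k_0\le\frac\kappa c\Big(1+\log_2\frac{LC'''}{\sigma_l}\Big).$$
Thus $\sigma_l=O(2^{-cl/\kappa})$, and the claim follows. ∎

### Convergence for almost every initial state

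We use the following Legendre condition.

**(L)** The set $\mathcal U$ is closed and convex, and all $b_i>0$. The function $f$ is $C^1$ in $(x,u)$ with bounded Lipschitz derivative, $h$ is continuous, and $h_x$ is Lipschitz in $(x,u)$. For some $\gamma>0$, the function $H(x,\lambda,\cdot)$ is $\gamma$-strongly concave for all $x$ and all $|\lambda|\le\Lambda$.

The concavity holds, for example, if $f$ is affine in $u$ and $h$ is uniformly strongly convex in $u$. Control constraints and $\ell_1$ terms in $h$ are allowed. The cost $J$ may have many local minima.

Let $Z=\{(x,\lambda):|\lambda|\le\Lambda\}$, and admit $\tau=0$ in (1). The next lemma is proved in the Appendix.

**Lemma 3.** *Under (A) and (L) there are $\tau_0,\gamma_0>0$ such that the following hold uniformly for $0\le\tau\le\tau_0$.*

1. *For $\zeta\in Z$, the function $H^\tau(\zeta,\cdot)$ is $\gamma_0$-strongly concave. The gradient $H^\tau_z$ is Lipschitz on $Z\times\mathcal U^s$.*
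2. *The maximizer $\hat w^\tau(\zeta)$ of $H^\tau(\zeta,\cdot)$ and the map $F^\tau(\zeta)=H^\tau_z(\zeta,\hat w^\tau(\zeta))$ are Lipschitz on $Z$.*
3. *$F^\tau-F^0=O(\tau)$ on bounded subsets of $Z$.*

In particular the maximum in (4) is attained, so runs exist from every initial control.

**Theorem 1.** *Assume (A) and (L), and let $\tau_0$ be sufficiently small. For every $R>0$ there are a constant $C_R$ and functions $\kappa_N:\mathbb R^d\to(0,\infty]$, $N\ge T/\tau_0$, such that*
$$\operatorname{vol}\{\xi:\kappa_N(\xi)>t\}\le C_R/t\qquad\text{for all $N$ and all $t>0$},\tag{12}$$
*and the following hold. Let $\rho>\rho_0$ and $\omega=(\rho-\rho_0)/\rho^2$. Consider any run with $|\xi|\le R$, $J_0\le R$ and $\kappa_N(\xi)<\infty$.*

*(a) For every $\varepsilon>0$,*
$$\#\{k:G_k>\varepsilon\}\le\omega^{-1}\kappa_N(\xi)\log(2+1/\varepsilon).$$

*(b) There is a control $u^*$ with $G(u^*)=0$ such that*
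$$\|u^k-u^*\|_\tau+\|z^k-z^{u^*}\|_\infty+\sqrt{J_k-J(u^*)}=O\big(e^{-\omega k/\kappa_N(\xi)}\big).$$
*The implied constant may depend on the run.*

*(c) There is an almost everywhere finite function $\kappa_\infty$, independent of $N$, that may replace $\kappa_N$ in (a) whenever $\varepsilon\ge\tau^2$.*

*(d) If $\mathcal U=\mathbb R^m$ and $f,h$ are $C^2$ in $(x,u)$, then $\sup_N\kappa_N(\xi)<\infty$ for almost every $\xi$.*

Since $\mu_k\le G_k$, part (a) also bounds the Hamiltonian increments. Taking a union over $N$ and over integer $R$, we obtain a single null set of initial states outside which every run converges linearly. This holds on every mesh with $\tau\le\tau_0$ and for every $\rho>\rho_0$.

*Proof.* Unless stated otherwise, constants may depend on $R$, but not on $N$, $\rho$, the initial state or the run.

*Step 1: the defect controls the descent.* For a control $u$, put $\hat u_n=\hat w^\tau(z_n^u)$. Strong concavity gives
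$$\tfrac{\gamma_0}2\|u-\hat u\|_\tau^2\le G(u).\tag{13}$$
For $0\le\theta\le1$ let $u^\theta=u+\theta(\hat u-u)$. By concavity, the Lipschitz bound on $H_z^\tau$ and (13),
$$\mu(u,u^\theta)\ge\theta G(u),\qquad r(u,u^\theta)^2\le C_2\theta^2G(u).\tag{14}$$
Use $u^\theta$ with $\theta=1/(1+C_2\rho)$ as a competitor in (4). We obtain $\mu_k\ge\theta G_k/2$, and so by (7)
$$J_k-J_{k+1}\ge c\,G_k,\qquad c:=\frac{1-\rho_0/\rho}{2(1+C_2\rho)}\ge\frac{\omega}{2(C_2+1/\rho_0)} .\tag{15}$$

*Step 2: a priori bounds.* Taking $\lambda=0$ in (L) shows that $h(0,\cdot)$ is strongly convex. Hence
$$h(x,U)\ge\tfrac\gamma4|U|^2-C-K_0|x| .$$
Since $f$ grows at most linearly, all states and stage values are bounded by $C(1+\|u\|_\tau)$. Therefore $J(u)\ge C^{-1}\|u\|_\tau^2-C$.

It follows that $\|u\|_\tau$ and $\|z^u\|_\infty$ are bounded on $\{J\le R\}$. The defect is bounded there too. Indeed, (6) and (14) with $\theta=1/(1+2C_0C_2)$ give
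$$\theta G(u)/2\le J(u)-J(u^\theta)\le R+C .$$

*Step 3: shooting from the final state.* For $y\in\mathbb R^d$, solve backwards
$$x_n=x_{n+1}-\tau F^\tau_\lambda(z_n),\qquad\lambda_n=\lambda_{n+1}+\tau F^\tau_x(z_n),\qquad(x_N,\lambda_N)=(y,-\Phi_x(y)).\tag{16}$$
Here $F_x^\tau$ and $F_\lambda^\tau$ are the two components of $F^\tau$. For small $\tau_0$, the first equation determines $x_n$ by contraction. The bound $|\lambda_n|\le\Lambda-1$ persists, as in Lemma 1.

Call the solution $\bar z(y)$, and set $\Xi_N(y)=x_0$. By Lemma 3 and Grönwall's lemma, $\bar z$ is Lipschitz in $y$ for the norm $\|\cdot\|_\infty$, uniformly in $N$. So is $\Xi_N$.

For any control $u$, the trajectory $z^u$ satisfies (16) with $y=x_N^u$, up to an error of at most $C\tau|u_n-\hat u_n|$ in step $n$. By (13), these errors sum to at most $C\sqrt{G(u)}$. Hence
$$\|z^u-\bar z(x_N^u)\|_\infty\le C\sqrt{G(u)},\qquad|\Xi_N(x_N^u)-\xi|\le C\sqrt{G(u)}.\tag{17}$$

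Let $v$ be a second control with the same initial state. Combining (13), (17) and the Lipschitz property of $\hat w^\tau$ gives
$$\|u-v\|_\tau\le C\big(|x_N^u-x_N^v|+\sqrt{G(u)}+\sqrt{G(v)}\big).$$
By (6) and $\mu(u,v)\le G(u)$,
$$J(u)-J(v)\le G(u)+C\|u-v\|_\tau^2 .$$
The same inequality holds with $u$ and $v$ exchanged. Thus
$$|J(u)-J(v)|\le C\big(|x_N^u-x_N^v|+\sqrt{G(u)}+\sqrt{G(v)}\big)^2.\tag{18}$$

*Step 4: proof of (a) and (b).* By Step 2, (15), (17) and (18), Lemma 2 applies with
$$D=d,\quad\Xi=\Xi_N,\quad\alpha=\xi,\quad y_k=x_N^k,\quad\sigma_k=\sqrt{G_k},\quad V_k=J_k,$$
and with $L$ independent of $N$ and $\rho$. Let $\kappa_N$ be a sufficiently large fixed multiple of $\mathcal M_{\Xi_N}$ at the regular values of $\Xi_N$, and $+\infty$ elsewhere. Then (12) follows from (10).

Summing part 1 of Lemma 2 over the dyadic intervals between $\sqrt\varepsilon$ and $L$ proves (a).

Part 2 gives $J_k-J_\infty=O(e^{-2\omega k/\kappa_N(\xi)})$. By (7) and (15), both $\|z^{k+1}-z^k\|_\infty$ and $\sqrt{G_k}$ are $O(e^{-\omega k/\kappa_N(\xi)})$. So $z^k$ converges at this rate to some $z^*$. By (13), $u^k$ converges at the same rate to the control $u_n^*=\hat w^\tau(z_n^*)$. Passing to the limit in (2) gives $z^*=z^{u^*}$, so $G(u^*)=0$. Finally, $J(u^*)=J_\infty$ by continuity.

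*Step 5: proof of (c).* Let $\Xi_\infty(y)=x(0)$, where
$$\dot x=F^0_\lambda(x,\lambda),\qquad\dot\lambda=-F^0_x(x,\lambda),\qquad(x,\lambda)(T)=(y,-\Phi_x(y)).$$
This solution remains in $Z$, and $\Xi_\infty$ is Lipschitz. By Lemma 3, (16) is a stable one-step method of first order for this system. Hence $|\Xi_N-\Xi_\infty|\le C\tau$ on bounded sets.

If $G_k>\varepsilon\ge\tau^2$, then (17) gives $|\Xi_\infty(x_N^k)-\xi|\le C\sqrt{G_k}$. Apply part 1 of Lemma 2, with $\Xi=\Xi_\infty$, to the subsequence of these indices. Take $\kappa_\infty$ to be a multiple of $\mathcal M_{\Xi_\infty}$.

*Step 6: proof of (d).* In this case $H^\tau(\zeta,w)$ is $C^2$ in $(\tau,\zeta,w)$, and $H^\tau_{ww}\le-\gamma_0I$. By the implicit function theorem, $F^\tau(\zeta)$ is $C^1$ in $(\tau,\zeta)$ for $|\lambda|<\Lambda$. Differentiating (16) in $y$ gives a stable and consistent discretization of the variational equation. Therefore $\Xi_N\to\Xi_\infty$ in $C^1$ on bounded sets.

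Almost every $\xi$ is regular for $\Xi_\infty$ and has $\kappa_N(\xi)<\infty$ for every $N$. Fix such a $\xi$. The set $\Xi_\infty^{-1}(\xi)\cap\{|y|\le2L\}$ is finite. There are small balls about its points and a number $c_\xi>0$ such that, for all large $N$:

- on each ball, $|\Xi_N(y)-\Xi_N(y')|\ge c_\xi|y-y'|$;
- on the rest of $\{|y|\le2L\}$, $|\Xi_N-\xi|\ge c_\xi$.

The volume in the definition of $\mathcal M_{\Xi_N}(\xi)$ is therefore at most $C_\xi t^d$, for all $t>0$ and all large $N$. Only finitely many $N$ remain, which proves (d). ∎

### Convergence for definable data

We now drop (L) and fix $N$ and $\rho>\rho_0$. Constants may depend on both.

**(D)** Either $\mathcal U,f,h,\Phi$ are definable in an o-minimal structure, or $\mathcal U$ is compact and semialgebraic and $f,h,\Phi$ are real analytic.

The first alternative includes semialgebraic data and data built from $\exp$ and $\tanh$.

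We use the following result [20, Theorem 11 and Corollary 12]. Let $g:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable, with bounded domain. Then there are $t_0>0$ and a continuous, increasing, definable function $\psi$ on $[0,t_0)$, of class $C^1$ on $(0,t_0)$ and with $\psi(0)=0$, such that
$$\psi'(|g(z)|)\,|p|\ge1$$
whenever $0<|g(z)|<t_0$ and $p$ is a Fréchet subgradient of $g$ at $z$. If $g$ is globally subanalytic, one can take $\psi(t)=Ct^{1-\theta}$ with $1/2<\theta<1$.

We may assume that $\psi$ is concave. Indeed, $\psi'$ is monotone near $0$. If it is nondecreasing there, it is bounded, and $\psi$ can be replaced by a linear function.

**Theorem 2.** *Assume (A) and (D), and let $\rho>\rho_0$. For every initial state, every bounded run satisfies*
$$\sum_k\sqrt{\mu_k}<\infty,\qquad\sum_k|z^{k+1}-z^k|<\infty,\qquad J_k-J_\infty=o(1/k).$$
*In particular, $z^k$ converges to some $z^*$. For semialgebraic data, or under the second alternative in (D), $|z^k-z^*|=O(k^{-\delta})$ for some $\delta>0$.*

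*Proof.* Let $B$ be a closed ball containing all $z^k$. Put $g=J_\infty-W$ on $B$ and $g=+\infty$ elsewhere. Since $-W$ is a supremum of continuous functions, $g$ is lower semicontinuous.

The function $g$ is also definable. The stage values are the unique solution of (1), and derivatives and infima preserve definability. In the analytic case the stage values stay bounded for bounded $x$, so only restrictions of analytic functions to compact sets occur. In that case, and for semialgebraic data, $g$ is globally subanalytic.

We have $g\ge J_\infty-\mathcal A(\cdot,u^{k+1})$, with equality at $z^k$. Therefore
$$p_k=-\nabla\mathcal A(z^k,u^{k+1})=-\big(I+2\beta\,\nabla^2\mathcal L\big)\nabla\mathcal L\,\big|_{(z^k,u^{k+1})}$$
is a Fréchet subgradient of $g$ at $z^k$. By (5), $|p_k|\le Cr_k$.

Let $E_k=W_k-J_\infty=|g(z^k)|$. This sequence decreases to zero. If it reaches zero, the theorem follows from (7) and (8). Otherwise, for large $k$, the cited inequality and (8) give
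$$\psi'(E_k)\sqrt{E_k-E_{k+1}}\ge c_1>0.\tag{19}$$
By concavity,
$$\psi(E_k)-\psi(E_{k+1})\ge\psi'(E_k)(E_k-E_{k+1})\ge c_1\sqrt{E_k-E_{k+1}} .$$
Summing and using (7) and (8), we find that both series converge and that $|z^k-z^*|\le C\psi(E_k)$ for large $k$.

Concavity also gives $E_k\psi'(E_k)\le\psi(E_k)$. Together with (19), this implies
$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{c_1^2}{\psi(E_k)^2}\to\infty .$$
Hence $J_{k+1}-J_\infty\le E_k=o(1/k)$.

Finally, if $\psi(t)=Ct^{1-\theta}$, then (19) bounds $E_{k+1}^{1-2\theta}-E_k^{1-2\theta}$ below by a positive constant. So $E_k=O(k^{-1/(2\theta-1)})$, and we may take $\delta=(1-\theta)/(2\theta-1)$. ∎

If (L) also holds and $\tau\le\tau_0$, then every run is bounded. By (13) and (15), the controls then converge to a solution of the discrete maximum principle, for every initial state.

### Convergence for almost every perturbation

Our last result uses neither (L) nor (D). We assume only the following.

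**(E)** Either $f_{xx}(\cdot,u)$ and $h_{xx}(\cdot,u)$ are uniformly continuous with a modulus independent of $u$, or $\mathcal U$ is compact and $f$, $h$ and their first two $x$-derivatives are jointly continuous.

Under (E), the Hessians $\nabla^2\mathcal L(\cdot,v)$ are uniformly equicontinuous on bounded sets (see the Appendix).

For $\alpha\in\mathbb R^D$, where $D=2d(N+1)$, consider the problem with Lagrangian $\mathcal L(z,u)-\alpha\cdot z$. This perturbation shifts $\xi$ and adds a linear term to $\Phi$. At each time step it also adds a constant to $f^\tau$ and a linear function of $x$ to $h^\tau$.

Section 2 applies to the perturbed problem, with $K$ increased by at most $|\alpha|/\min(1,\tau)$, and with
$$\mathcal A_\alpha(z,v)=\mathcal L(z,v)-\alpha\cdot z+\beta\,|\nabla\mathcal L(z,v)-\alpha|^2 .$$
Given $\rho>\rho_0$, choose $\alpha_0>0$ so that $\rho$ still exceeds the perturbed threshold for all $|\alpha|\le\alpha_0$.

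**Theorem 3.** *Assume (A) and (E), and fix $N$ and $\rho>\rho_0$. For almost every $\alpha$ with $|\alpha|\le\alpha_0$, every bounded run for the perturbed problem converges linearly. That is, there are $z^*$ and $\theta<1$ such that $|z^k-z^*|+\mu_k+(J_k-J_\infty)=O(\theta^k)$.*

*Proof.* Fix an integer $R$. Let $S$ be the set of triples $p=(z,\alpha,v)$ such that $|z|\le R$, $|\alpha|\le\alpha_0$, the control $v$ minimizes $\mathcal A_\alpha(z,\cdot)$, and
$$e(p):=|\nabla\mathcal L(z,v)-\alpha|\le R .$$
We may assume that $S$ is nonempty. We shall give $S$ approximate Lipschitz coordinates in $\mathbb R^D$, by a variant of Minty's parametrization [21].

Put $\ell=8\beta$ and $\delta=1/(10\ell)$. Sort the triples according to a small cube containing $z$ and a small ball containing $\nabla^2\mathcal L(z,v)$. By equicontinuity, this gives finitely many classes $S_j$ and matrices $Q_j$ with the following property. If $p,p'\in S_j$, then $\nabla^2\mathcal L(\cdot,v)$ and $\nabla^2\mathcal L(\cdot,v')$ are within $\delta$ of $Q_j$ on the segment $[z,z']$.

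For such a pair, write
$$\Delta=z'-z,\qquad q=\alpha'-\alpha-Q_j\Delta,\qquad\eta=\delta|\Delta|+e+e',\qquad\phi=\mathcal L(\cdot,v')-\mathcal L(\cdot,v).$$
Integrating the Hessians along the segment shows that each of the vectors
$$\nabla\mathcal L(z,v')-\alpha,\qquad\alpha'-\nabla\mathcal L(z',v),\qquad\nabla\phi(z)$$
lies within $\eta$ of $q$.

Compare $v$ with $v'$ in $\mathcal A_\alpha(z,\cdot)$, and $v'$ with $v$ in $\mathcal A_{\alpha'}(z',\cdot)$. Minimality shows that both $-\phi(z)$ and $\phi(z')$ are at most $\beta(|q|+\eta)^2$. On the other hand $\|\nabla^2\phi\|\le2\delta$ on the segment. Therefore
$$q\cdot\Delta-2\eta|\Delta|\le\phi(z')-\phi(z)\le\tfrac\ell2\big(|q|^2+\eta^2\big).$$
It follows that
$$|\Delta-\ell q|^2\ge|\Delta|^2-4\ell\eta|\Delta|-\ell^2\eta^2\ge\tfrac12|\Delta|^2-9\ell^2\eta^2 .$$
Thus $|\Delta|\le2|\Delta-\ell q|+5\ell\eta$. By the choice of $\delta$,
$$|\Delta|\le4|\Delta-\ell q|+10\ell(e+e') .$$

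For $p\in S_j$ define
$$y(p)=z-\ell(\alpha-Q_jz)+t_j,$$
where the translations $t_j$ place the bounded sets $y(S_j)$ at mutual distance at least $1$. Within a class, $y(p')-y(p)=\Delta-\ell q$. Hence, for all $p,p'\in S$,
$$|z-z'|+|\alpha-\alpha'|\le C_3\big(|y(p)-y(p')|+e(p)+e(p')\big).\tag{20}$$
For triples in different classes this holds simply because $z$ and $\alpha$ are bounded.

Define a map $\Xi$ componentwise by McShane's extension formula,
$$\Xi_i(y)=\inf_{p\in S}\big[\alpha_i(p)+C_3e(p)+C_3|y-y(p)|\big].$$
By (20), $|\Xi_i(y(p))-\alpha_i(p)|\le C_3e(p)$ for every $p\in S$. In particular $\Xi$ is finite, and it is Lipschitz by construction.

Let $\alpha$ be regular for $\Xi$, with $\mathcal M_\Xi(\alpha)<\infty$. This excludes only a null set. Consider a run whose triples $p_k=(z^k,\alpha,u^{k+1})$ lie in $S$. By (8), (9) and (20), Lemma 2 applies with $y_k=y(p_k)$, $\sigma_k=e(p_k)=\sqrt\tau\,r_k$ and $V_k=W_k$. Hence $W_k-J_\infty$ decays geometrically, and (7) and (8) give the conclusion.

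By §2, the triples of every bounded run lie in $S$ for some integer $R$. Taking the union of the null sets over $R$ completes the proof. ∎

## 4. Illustration

Take $T=1$, $\mathcal U=\mathbb R^d$, $f(x,u)=u$ and $h(x,u)=\frac\gamma2|u|^2$ with $\gamma\in\{0,1\}$. Let $\Phi$ be smooth with compact support, and use any method with positive weights. Then (A) and (E) hold, and (L) holds if $\gamma=1$.

Suppose all stage controls equal $y-\xi$. Then $x_N=y$ and $\lambda_n=-\Phi_x(y)$ for all $n$. The maximum in (4) is attained by another constant control, uniquely so if $\gamma=1$. On every mesh, the sweep therefore reduces to
$$y\mapsto\mathcal G(y)=y-\frac{\nabla\Psi(y)}{\gamma+\rho},\qquad\Psi(y)=\Phi(y)+\frac\gamma2|y-\xi|^2.\tag{21}$$

**The iterates need not converge.** We use the spiral function of Palis and de Melo [22]; see also [23]. Let $d=2$, let $\vartheta$ be the polar angle, and put $t=1/(|y|-1)$. Choose $\Phi$ so that
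$$\Psi=0\quad(|y|\le1),\qquad\Psi=e^{-t}\sin(t-\vartheta)\quad(1<|y|\le3).$$
There are no critical points with $1<|y|\le3$.

For every sufficiently large $\rho$, the map $\mathcal G$ is a homeomorphism that fixes the closed unit disc pointwise. Moreover, $\Psi$ is nonincreasing along the segment from $y$ to $\mathcal G(y)$, and it drops by at least $|\nabla\Psi(y)|^2/(2(\gamma+\rho))$.

Choose points $p_j$ with $1<|p_j|<2$ and $\Psi(p_j)>0$ that tend to a point of the unit circle. The compact set $\{|y|\le2,\ \Psi\ge\Psi(p_j)\}$ contains no critical point. Hence the backward orbit of $p_j$ leaves the disc $|y|\le2$. Let $\mathcal G^{-m_j}(p_j)$ be its last point before the first exit. Since the unit circle is fixed, $m_j\to\infty$.

Let $y^0$ be an accumulation point of the points $\mathcal G^{-m_j}(p_j)$. Then $|\mathcal G^{-1}(y^0)|\ge2$, so the forward orbit $(y^k)$ stays outside the closed unit disc. By continuity, $|y^k|\le2$ and $\Psi(y^k)\ge0$ for all $k$. Since $\Psi(y^k)$ decreases strictly, it is positive. Also $\nabla\Psi(y^k)\to0$, so $|y^k|\to1$ and the steps tend to zero.

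The polygon through the points $y^k$ lies in $\{\Psi>0\}$. Along it, a continuous branch of $t-\vartheta$ therefore stays in an interval of length $\pi$, while $t\to\infty$. Thus $\vartheta\to\infty$, and the final states $x_N^k=y^k$ accumulate at every point of the unit circle.

With $\gamma=1$ and $\xi=0$, this example shows that the exceptional set in Theorem 1 is necessary, and that (D) cannot be replaced by $C^\infty$ smoothness in Theorem 2. With $\gamma=0$, a single $\Phi$ gives a bounded nonconvergent run for every $\xi$. So strong concavity in (L) cannot be weakened to concavity.

**The bounds of Theorem 1 are sharp.** Let $d=1$ and $\gamma=1$. If $\Phi=0$, then (21) multiplies the control by $\rho/(1+\rho)$. The number of sweeps with $G_k>\varepsilon$ is then of order $\rho\log(1/\varepsilon)$, which matches (a) for large $\rho$.

Next let $\Phi(y)=y^{p+1}/(p+1)-y^2/2$ near $0$, with $p\ge3$ odd. For small $\xi>0$, the map (21) has the attracting fixed point $\xi^{1/p}$, with multiplier $1-p\,\xi^{1-1/p}/(1+\rho)$. Part (b) then forces $\kappa_N(\xi)\ge\mathrm{const}\cdot\xi^{-1+1/p}$. Since $p$ is arbitrary, (12) cannot hold in general with $t^{-1-\delta}$ in place of $t^{-1}$, for any $\delta>0$.

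**The double well problem.** The test problem of [2] has $x=(q,p)$, $\mathcal U=\mathbb R$, $h=u^2/2$, a nonnegative quadratic end cost, and
$$\dot q=p,\qquad\dot p=q-q^3-\nu p+u,\qquad\nu>0 .$$
It violates the global bounds in (A). For the symplectic Euler method we can remove this difficulty by truncation.

Let $|\xi|\le R$ and $\|u\|_\tau^2\le2R$. The energy $p^2/2+q^4/4-q^2/2$ has derivative at most $u^2/(4\nu)$. Hence the exact trajectory for the piecewise constant control $u$ stays in a ball $|x|\le Q-1$, where $Q$ depends only on $R$ and $\nu$.

Modify the force for $|q|>Q$ and the end cost for $|x|>Q$, keeping the end cost nonnegative, so that the new data are semialgebraic and satisfy (A). Then (L) and (D) hold as well. The Euler states are within $O(\tau)$ of the exact trajectory, so for small $\tau$ they never meet the modification. Since $J\le R$ implies $\|u\|_\tau^2\le2R$, the two problems have the same runs with $J_0\le R$ once $\rho$ is large.

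Consequently, for small $\tau$ and large $\rho$, these runs converge to a solution of the discrete maximum principle for every $|\xi|\le R$, by Theorem 2. For almost every such $\xi$, Theorem 1(d) gives a linear rate that is independent of $N$.

## 5. Summary

The hypotheses of [2] ensure descent of the cost, but they do not ensure convergence of the iterates. Under the Legendre condition (L) and for small steps, we have proved linear convergence for almost every initial state, with a logarithmic bound on the number of sweeps whose constant is controlled independently of the mesh. On a fixed mesh and without concavity, bounded runs converge under (D), and they converge linearly after almost every small perturbation under (E).

These results concern stationary points. The limit in Theorem 1 solves the discrete maximum principle but need not be a minimizer. In Theorems 2 and 3 it is the states and adjoints that converge, and for continuous data the limiting controls are only asserted to be fixed points of the regularized sweep. Our constants can grow rapidly with the state dimension and the horizon.

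## Appendix

**Derivatives of the stage values.** The system (1) is triangular for explicit methods, and it is a contraction with factor $1/2$ for implicit ones. In both cases it has a unique solution, which is $C^2$ in $x$. An error in (1), or in its linearization, changes the solution by at most a fixed multiple of that error.

The derivatives $P_i=\partial_xX_i$ satisfy
$$P_i=I+\tau\sum_ja_{ij}f_xP_j,\qquad\partial_xP_i=\tau\sum_ja_{ij}\big(f_{xx}[P_j,P_j]+f_x\,\partial_xP_j\big),$$
where the derivatives of $f$ are evaluated at $(X_j,U_j)$. Hence $P_i$ and $\partial_xP_i$ are bounded uniformly in $\tau$ and $w$, and the chain rule gives the constant $K$.

Under the first alternative of (E), the same equations show that $\partial_xP_i$, $f^\tau_{xx}$ and $h^\tau_{xx}$ are uniformly continuous in $x$, uniformly in $w$. Under the second, they are jointly continuous in $(x,w)$. In either case $\nabla^2\mathcal L(\cdot,v)$ is uniformly equicontinuous on bounded sets.

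**Proof of Lemma 3.** Under (L), the stability of (1) gives
$$|X_i(x,w)-X_i(x,w')|\le C\tau|w-w'|,$$
and $P_i$ is Lipschitz in $(x,w)$. On $Z\times\mathcal U$ the function $H_x$ is bounded and Lipschitz. Therefore
$$H^\tau_\lambda=\sum_ib_if(X_i,U_i),\qquad H^\tau_x=\sum_ib_iP_i^TH_x(X_i,\lambda,U_i)$$
are Lipschitz on $Z\times\mathcal U^s$.

To prove concavity, fix $\zeta=(x,\lambda)\in Z$ and suppress $\lambda$ in $H$. Let $w^\pm\in\mathcal U^s$ have stage values $X_i^\pm$. Denote midpoints by bars, and put $\sigma=|w^+-w^-|$.

Since the derivative of $f$ is Lipschitz, the points $\bar X_i$ solve (1) for $\bar w$ up to an error $O(\tau\sigma^2)$. Hence $X_i(x,\bar w)=\bar X_i+O(\tau\sigma^2)$. With $d_i=(X_i^+-X_i^-)/2=O(\tau\sigma)$, we also have
$$\sum_\pm\big[H(X_i^\pm,U_i^\pm)-H(\bar X_i,U_i^\pm)\big]=\int_0^1\big[H_x(\bar X_i+td_i,U_i^+)-H_x(\bar X_i-td_i,U_i^-)\big]\cdot d_i\,dt=O(\tau\sigma^2).$$
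Using the strong concavity of $H(\bar X_i,\cdot)$ and summing with the weights $b_i$, we obtain
$$H^\tau(\zeta,\bar w)\ge\frac12\sum_\pm H^\tau(\zeta,w^\pm)+\Big(\frac\gamma8\min_ib_i-C\tau\Big)\sigma^2 .$$
As $H^\tau$ is continuous, part 1 follows for small $\tau_0$, with $\gamma_0=\frac\gamma2\min_ib_i$.

The maximizer now exists and is unique. Let $w=\hat w^\tau(\zeta)$ and $w'=\hat w^\tau(\zeta')$. Adding the two quadratic growth inequalities gives
$$\gamma_0|w-w'|^2\le\big[H^\tau(\zeta,w)-H^\tau(\zeta,w')\big]-\big[H^\tau(\zeta',w)-H^\tau(\zeta',w')\big]\le C|w-w'|\,|\zeta-\zeta'| .$$
This proves part 2.

For part 3, let $\zeta$ range over a bounded subset of $Z$. Put $w=\hat w^\tau(\zeta)$ and $w^0=\hat w^0(\zeta)$. Then $w^0$ is bounded, so $X_i^0:=X_i(x,w^0)=x+O(\tau)$ and $P_i(x,w^0)=I+O(\tau)$. Since $w^0$ maximizes $H^0(\zeta,\cdot)$,
$$\begin{aligned}\tfrac{\gamma_0}2|w-w^0|^2&\le(H^\tau-H^0)(\zeta,w)-(H^\tau-H^0)(\zeta,w^0)\\&=\sum_ib_i\big[H(X_i(x,w),U_i)-H(X_i^0,U_i)\big]\\&\quad+\sum_ib_i\big[H(X_i^0,U_i)-H(x,U_i)-H(X_i^0,U_i^0)+H(x,U_i^0)\big].\end{aligned}$$
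The first sum is $O(\tau|w-w^0|)$ because $H_x$ is bounded. The second is $O(\tau|w-w^0|)$ because $H_x$ is Lipschitz in the control. Thus $w-w^0=O(\tau)$, and
$$F^\tau(\zeta)=H_z^\tau(\zeta,w^0)+O(\tau)=F^0(\zeta)+O(\tau).\qquad∎$$
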